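# Forecast Gradient Averaging: Go Below the Mean Latency in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning runs over networks whose latency differs across clients and changes over time. Delayed Gradient Averaging (DGA) hides latency behind computation, but its convergence theorem needs bounded gradients and charges every client the worst delay. We propose **F**orecast **G**radient **A**veraging (FGA), in which clients evaluate gradients at extrapolated models and the server corrects them later. For smooth non-convex losses with no bound on heterogeneity, we prove that FGA is minimax optimal **on every latency schedule** up to a factor $O(\sqrt{\log\log N})$, where $N$ is the number of clients. FGA does not know the schedule, while the lower bound covers all randomized algorithms that do. For steady client latencies, the error after $n$ steps is $O(\sqrt{L\Delta\sigma^2/(Nn)}+L\Delta D_{\rm eff}/n)$. The effective latency $D_{\rm eff}$ never exceeds the *mean* latency, and it can be smaller by an unbounded factor.

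## 1 Introduction

Federated learning [2] trains one model on data that stays with its owners. Those owners are far apart and often use wireless links, so a single exchange can last as long as many gradient evaluations.

Zhu et al. [1] addressed this with DGA. Clients communicate every $K$ steps, keep computing, and apply a correction when the average arrives $D$ steps later. Suppose the local losses are $L$-smooth, the initial gap is $\Delta$, and stochastic gradients have variance at most $\sigma^2$ and second moment at most $G^2$. With the best stepsize, their Theorem 2.3 bounds the expected squared gradient norm after $n$ steps by

$$O\left(\frac{L\Delta}{n}+\sqrt{\frac{L\Delta\sigma^2}{Nn}}+\Big(\frac{L\Delta G(K+D)}{n}\Big)^{2/3}\right).\tag{1}$$

When latency fluctuates, they suggest setting $D$ to its worst value.

Later work improves the last term. Minibatch methods need no bound $G$ and achieve $L\Delta D_{\max}/n$, where $D_{\max}$ is the largest round-trip time [3, 4]. This is optimal when only the *average* loss is smooth. When each local loss is smooth, as in [1], a few slow clients carry little of the total curvature, so there is room to do better.

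In this paper we determine how much better, for every network. Our contributions are:

- We propose FGA, which combines the delayed correction of DGA with forecasts at several time scales. It allows client-specific, time-varying latency and packet loss.
- We prove convergence with no uniform bound on gradients or their dissimilarity (Theorem 2.4). For steady latencies, $D_{\max}$ is replaced by a quantity that is at most the mean latency and can be $\Theta(\log N/\sqrt{\log\log N})$ times smaller. We know of no earlier guarantee below the mean under these assumptions.
- We prove a lower bound for each fixed network and all randomized algorithms (Theorem 2.5). It matches FGA up to $O(\sqrt{\log\log N})$, and up to a constant for many latency profiles.

## 2 Forecast Gradient Averaging

### 2.1 Problem Setting, Preliminaries and Related Works

We seek a stationary point of $f(w)=\frac1N\sum_{i=1}^Nf_i(w)$, $w\in\mathbb R^d$, where only client $i$ can sample gradients of $f_i$. The symbols $c,C,\lesssim,\gtrsim$ involve universal positive constants only.

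**Computation and communication cost.** Time is an integer. Each client may choose one query at time $\tau$ and receives a stochastic gradient at time $\tau+1$.

A *network* lists, for each client, its successful downlink and uplink transmissions with the server. Each transmission has a departure time and a strictly later arrival time, and lost packets are simply missing from the list. The network is arbitrary but fixed independently of the samples. As in [1], bandwidth is sufficient, so every message can repeat everything not yet acknowledged.

A client is **reachable** in $[a,a']$ if some downlink departs at time $a$ or later, and some uplink that departs once this downlink has arrived reaches the server by time $a'$. Let

$$\mu(a,a')=\text{the fraction of clients not reachable in }[a,a'].$$

The server knows $\mu(a,a')$ at time $a'$ from echoed time stamps. We assume that, for each $a$, $\mu(a,a')=0$ for large $a'$. This is no restriction on a finite horizon.

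The setting of [1] corresponds to transmissions that depart every $K$ steps and take $D$ steps. Every client is then reachable in every interval of length $2(K+D)$.

**Overlapped and asynchronous methods.** Recent overlapped methods confine the effect of delay to higher-order terms [10, 11]. Methods that store each client's latest gradient handle arbitrary heterogeneity, with guarantees governed by the slowest client [5, 6]. Other analyses weaken the dependence on the maximal delay when heterogeneity is bounded [8, 9].

**Origin of the techniques.** Predicting weights to offset staleness appears in [12, 13]. Our correction is the one in DGA [1] and is a form of error feedback [14]. Our clock relaxes stale synchronous parallelism [15], and recursively defined time bounds appear in [16]. The upper bound uses classical Littlewood–Paley almost orthogonality. The lower bound builds on gated chains and random rotations [17], Bernoulli masking [18], and splitting a chain among machines [19].

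### 2.2 A step-by-step walk through Forecast Gradient Averaging

Suppose the model moves with constant velocity $v$. A gradient that is $D_i$ steps old can be wrong by $LD_i\|v\|$, and averaging these errors produces the mean latency. Linear extrapolation makes no error on such a path. FGA exploits this at every time scale, in four steps.

**1. Decide when a round starts.** Fix a batch size $B\ge1$ and a number $\lambda\ge1$. The **quorum clock** starts round $t$ at time $a_t$, where $a_0=0$ and

$$a_t=\min\Big\{a\ge a_{t-1}+8B:\ \mu(a_s,a)\le\frac1{\lambda(t-s)}\ \text{ for all }0\le s<t\Big\}.\tag{2}$$

Thus at most a $1/(\lambda h)$ fraction of the clients may be $h$ rounds behind. The server can evaluate this rule online.

We run $2T$ rounds, where $T\ge4$ is a power of $4$. The first half only fills the pipeline, so $w_t=w_0$ for all integers $t\le T$.

**2. Request forecasts.** We use the levels $j=0,\dots,J$, where $J=\min\{\log_4T-1,\lceil\log_4 (2N)\rceil\}$. Put

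$$h_j=4^{j+1},\qquad y_{j,t}=2w_{t-h_j}-w_{t-2h_j},\qquad [t]_j=2^j\lfloor t/2^j\rfloor.$$

A *$j$-block* is a set of rounds $[q4^j,(q+1)4^j)$. Each $j$-block inside $[T,2T)$ has a **job** $(j,q)$, which we call the $j$-job of every round in the block. It is issued to all clients at time $a_{(q-3)4^j}$ and is due at time $a_{q4^j}$.

For each multiple $s$ of $2^j$ in the block, the job requests two minibatch gradients of size $B$, one at $y_{j,s}$ and one at $w_{s-h_j}$. These points are known when the job is issued. For client $i$ we write:

- $P^i_{j,t}$ for its gradient at $y_{j,[t]_j}$, from the $j$-job of round $t$;
- $V^i_{j,t}$ for its gradient at $w_{[t]_j}$, from the $j$-job of round $t+h_j$.

Job $(j,q)$ is allotted the steps $\tau\equiv(2q+1)2^j\pmod{2^{j+2}}$. In each step, a client works on the latest-issued job it has received to which that step is allotted.

**3. Use the finest reliable forecast.** Let $T\le t<2T$. Client $i$ is *absent* in round $t$ if its $J$-job of round $t$ is late. Otherwise it is *present*, and $j(i,t)$ is the least $j$ such that its jobs of round $t$ at all levels $j,\dots,J$ are on time. The server uses $P^i_t:=P^i_{j(i,t),t}$.

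**4. Correct the forecast later.** For a present client, let $k(i,t)$ be the least $k\in[j(i,t),J]$ such that its $k$-job of round $t+h_k$ is on time. Set $k(i,t)=J+1$ if there is none. In this definition, jobs of rounds $\ge2T$ count as on time. For $k\le J$, the server knows in round $t+h_k$ whether $k(i,t)=k$. If so, it replaces the forecast:

$$\hat g_t=\frac1N\sum_{i\text{ present}}P^i_t+\underbrace{\frac1N\sum_{k=0}^J\ \sum_{i:\,k(i,t-h_k)=k}\big(V^i_{k,t-h_k}-P^i_{t-h_k}\big)}_{\text{delayed correction}}.\tag{3}$$

The inner sum is empty when $t-h_k<T$.

> **Algorithm 1** Forecast Gradient Averaging (FGA)
>
> 1. **For** $t=0,\dots,2T-1$:
>    - Wait until time $a_t$ and issue the jobs scheduled for that time.
>    - If $t\ge T$, set $w_{t+1}=w_t-\eta\hat g_t$.
> 2. **Return** $\hat w$, drawn uniformly from $w_T,\dots,w_{2T-1}$.

### 2.3 Theoretical Analysis

We keep the smoothness and variance assumptions of [1] and drop the second-moment bound.

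**Assumption 1** ($L$-smoothness). *Each $\nabla f_i$ is $L$-Lipschitz, and $f(w_0)-\inf f\le\Delta$.*

**Assumption 2** (Bounded variance). *Each query uses a fresh independent sample, with $\mathbb E g^i(w)=\nabla f_i(w)$ and $\mathbb E\|g^i(w)-\nabla f_i(w)\|^2\le\sigma^2$.*

Write $G_0=\max_i\|\nabla f_i(w_0)\|$. This concerns the initial point only, and $G_0\le G$ under the assumptions of [1].

The analysis covers more clocks than (2). Given round times that do not depend on the samples, let

$$\mu_j=\max_{0\le t\le 2T-4^j}\mu(a_t,a_{t+4^j}),\qquad\alpha_j=4^j\mu_j\qquad(0\le j\le J).$$

We call the times **balanced** if $a_{t+1}-a_t\ge8B$ for all $t$ and, for some $\Lambda\ge2$,

$$\max_j\alpha_j\le(\log_2\Lambda)^{-1/2},\qquad\sum_j\alpha_j\le\Lambda.\tag{4}$$

On *every* network, the quorum clock with

$$\lambda=\lambda_N:=\sqrt{\log_2\log_2(8N)}$$

is balanced. Indeed $\alpha_j\le1/\lambda_N\le 1$, so we may take $\Lambda=\log_2(8N)\ge J+1$.

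The proof has three ingredients. The first is that one gradient per step is enough to serve all levels.

**Lemma 2.1** (Few late clients). *Each $j$-job is late for at most $2\mu_jN$ clients.*

Set $w_t=w_{2T}$ for $t>2T$ and $v_t=w_{t+1}-w_t$. For a whole sequence $x=(x_t)_{t\in\mathbb Z}$, write $\|x\|_2^2=\sum_t\|x_t\|^2$. The second ingredient is that the forecast errors of all levels share one budget.

**Lemma 2.2** (Forecast errors). *$\sum_{j=0}^J\|w-y_j\|_2^2/h_j^2\le4\|v\|_2^2$.*

After correction, the gradient errors of distant levels occupy different frequencies. This lets us add them almost as if they were orthogonal.

**Lemma 2.3** (Bounded error). *Under Assumptions 1 and 2, with balanced times, $\hat g_t=\nabla f(w_t)+b_t+\xi_t$, where*

$$\sum_{t=T}^{2T-1}\|b_t\|^2\le CL^2\|v\|_2^2+\frac{CG_0^2}T\quad\text{surely},\qquad\mathbb E\|\xi_t\|^2\le\frac{C\sigma^2}{NB}.$$

*The term with $G_0$ can be omitted if $\mu_J=0$.*

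**Theorem 2.4** (Convergence). *Under Assumptions 1 and 2, FGA with balanced times and $\eta\le c/L$ stops by time $a_{2T}$ and satisfies*

$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{2\Delta}{\eta T}+\frac{C\sigma^2}{NB}+\frac{CG_0^2}{T^2}.$$

*The last term can be omitted if $\mu_J=0$, which always holds when $T>4N$.*

The quorum clock also limits every other method. In the next theorem, an algorithm may know the network, use shared randomness, take arbitrary local steps and send arbitrary messages. Its output may depend on all gradients computed anywhere.

**Theorem 2.5** (Lower bound). *Fix any network with $N\ge2$, any $L,\Delta,\sigma>0$, integers $B,T\ge1$, and $\lambda\ge1$. Let $a_t$ be given by (2). For every randomized algorithm that stops by time $a_T$, there are a dimension and an instance satisfying Assumptions 1 and 2, with $G_0^2\le L\Delta$, on which*

$$\mathbb E\|\nabla f(\hat w)\|^2\ge c\min\Big\{\frac{L\Delta}{\lambda T},\ \frac{\sigma^2}{N(B-1)}\Big\}.$$

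*The second entry is $+\infty$ when $B=1$.*

Applying Theorem 2.4, and Theorem 2.5 with $2T$ in place of $T$, gives our main conclusion.

**Corollary 2.5.1** (Every network). *Let $N\ge2$, $\sigma>0$ and $T\ge G_0^2/(L\Delta)$. Run FGA with $\eta=c/L$, $B=\lceil\sigma^2T/(NL\Delta)\rceil$ and the quorum clock with $\lambda=\lambda_N$. Its error is at most $CL\Delta/T$. On the same network and in the same time, no algorithm can guarantee an error below $cL\Delta/(\lambda_NT)$.*

For steady latencies the rate is explicit. Sort the round-trip times as $D_{\max}=D_1\ge\dots\ge D_N\ge1$, and define

$$\bar D=\frac1N\sum_iD_i,\qquad D_*=\max_m\frac mND_m,\qquad D_{\rm eff}=D_*\sqrt{\log_2(2\bar D/D_*)}.$$

We have $D_*\le\bar D\le(1+\ln N)D_*$, since $mD_m\le\sum_iD_i$ and $D_m\le ND_*/m$. Also $1+\log_2r\le r^2$ for $r\ge1$. Hence

$$D_*\le D_{\rm eff}\le\min\{\bar D,\ C\lambda_ND_*\}.$$

**Corollary 2.5.2** (Steady latencies). *Suppose client $i$ is reachable in every interval of length at least $D_i$, and let $n\ge32D_{\max}$. With equally spaced rounds and suitable parameters, FGA achieves by time $n$*

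$$\mathbb E\|\nabla f(\hat w)\|^2\lesssim\sqrt{\frac{L\Delta\sigma^2}{Nn}}+\frac{L\Delta D_{\rm eff}}n.$$

*Suppose also that $N\ge2$, $\sigma>0$, and client $i$ is reachable in no interval shorter than $D_i/2$. Then every algorithm has worst-case error*

$$\gtrsim\min\Big\{L\Delta,\ \sqrt{\frac{L\Delta\sigma^2}{Nn}}+\frac{L\Delta D_*}n\Big\}.$$

All proofs are in Appendix A.

**Comparison with DGA.** DGA must take $K+D\gtrsim D_{\max}$. Its bound (1) improves on the trivial bound $G^2$ only if $L\Delta D_{\max}/n\lesssim G^2$. In that range its last term is at least of order $L\Delta D_{\max}/n$, so Corollary 2.5.2 is never worse in order. With $L,\Delta,\sigma,G$ fixed, (1) gives linear speedup for $n\gtrsim N^3D_{\max}^4$. FGA needs only $n\gtrsim ND_{\rm eff}^2+D_{\max}$.

**Comparison with Amelie SGD.** The closest time bound is that of Tyurin and Richtárik [3]. For equal compute speeds, their method has our statistical term and the latency term $L\Delta D_{\max}/n$. Their matching lower bound assumes smoothness of $f$ alone, so it does not conflict with our result. When all latencies are equal, our rate coincides with this known rate.

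**Comparison with MIFA.** Gu et al. [7] obtain a non-convex rate whose leading term involves the average of the clients' inactivity bounds. They study unavailable devices, and assume Lipschitz Hessians, almost surely bounded noise and bounded dissimilarity. In our model clients keep computing while disconnected, and none of these assumptions is needed.

## 3 Speedup Comparison

Table 1 evaluates the coefficient of $L\Delta/n$ on three latency profiles.

**Table 1:** Latency coefficients up to constants, in units of the fastest round trip.

| Profile | Maximum [3] | Mean | **FGA** | Lower bound |
|---|---|---|---|---|
| All clients equal | $1$ | $1$ | $1$ | $1$ |
| $\sqrt N$ clients are $N$ times slower | $N$ | $\sqrt N$ | $\sqrt N$ | $\sqrt N$ |
| $D_m\propto N/m$ | $N$ | $\log N$ | $\sqrt{\log\log N}$ | $1$ |

FGA is optimal up to a constant whenever $\bar D=O(D_*)$, for example when there are boundedly many latency tiers. The last row shows that the mean latency does not govern the minimax rate.

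## 4 Conclusion

We introduced FGA and showed that one clock describes the cost of latency on every network, up to a factor $O(\sqrt{\log\log N})$. We do not know whether this factor can be removed.

The guarantees are for FGA, which stores pending forecasts on the server, and not for unmodified DGA. The lower bound is high-dimensional and concerns the class defined by Assumptions 1 and 2, with no global gradient bound imposed.

## A Supplementary material

### A.1 Convergence analysis of FGA

Let $S$ be the shift, $(Sx)_t=x_{t-1}$, and put $z_j=w-y_j=(I-S^{h_j})^2w$. Which jobs are late depends only on the network and the round times, so all sets of clients below are deterministic.

**Proof of Lemma 2.1.** Consider job $(j,q)$. All but $2\mu_jN$ clients are reachable in both $[a_{(q-3)4^j},a_{(q-2)4^j}]$ and $[a_{(q-1)4^j},a_{q4^j}]$. Such a client has received the job by time $a_{(q-2)4^j}$.

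The next job allotted the same steps is $(j,q+2)$, which is issued at time $a_{(q-1)4^j}$. At least $8B4^j$ steps lie between these two times. Of these, at least $8B4^j/2^{j+2}=2B2^j$ are allotted to $(j,q)$, which is the number of gradients it requests. An uplink in the second interval then delivers the result on time. □

**Proof of Lemma 2.2.** The sequence $u_h=(I-S^h)w/h$ has finite support, and $u_{2h}=(u_h+S^hu_h)/2$. By the parallelogram identity,

$$\frac{\|(I-S^h)^2w\|_2^2}{4h^2}=\Big\|\frac{u_h-S^hu_h}2\Big\|_2^2=\|u_h\|_2^2-\|u_{2h}\|_2^2.$$

Sum over $h=1,2,4,\dots$ and use $\|u_1\|_2=\|v\|_2$. □

**Proof of Lemma 2.3.**

*Step 1: decomposition.* For $0\le j\le J$ and $j\le k\le J+1$, let $A_{j,k}(t)$ be the set of present clients with $j(i,t)=j$ and $k(i,t)=k$. It is empty for $t\notin[T,2T)$. For $j\ge1$ it depends only on jobs of level at least $j-1$, so it is constant on each $(j-1)$-block.

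Suppose $k(i,t)=k\ge1$. If $j(i,t)=k$, then the client's $(k-1)$-job of round $t$ is late. Otherwise its $(k-1)$-job of round $t+h_{k-1}$ is late. By Lemma 2.1,

$$\frac1N\sum_j|A_{j,k}(t)|\le\rho_k:=4^{-k}\beta_k,\qquad\beta_0=1,\quad\beta_k=16\alpha_{k-1}\le16\quad(k\ge1).$$

Define

$$e_{j,k}(t)=\frac1N\sum_{i\in A_{j,k}(t)}\big(\nabla f_i(w_t)-\nabla f_i(y_{j,t})\big),\qquad e_k=\sum_je_{j,k},\qquad m_t=\frac1N\sum_{i\text{ absent}}\nabla f_i(w_t).$$

Let $\xi_t$ be the sampling noise in (3). Let $r_t$ be the error caused by taking the exact gradients at rounded indices $[\cdot]_j$ instead of unrounded ones. Then, for $T\le t<2T$, we have $\hat g_t=\nabla f(w_t)+b_t+\xi_t$ with

$$b=-\sum_{k=0}^J(I-S^{h_k})e_k-e_{J+1}-m+r.\tag{5}$$

*Step 2: size of $e_k$.* Smoothness gives $\|e_{j,k}(t)\|\le\rho_kL\|z_{j,t}\|$. Therefore

$$\|e_k\|_2\le4L\beta_kc_k,\qquad c_k:=\sum_{j\le\min(k,J)}4^{j-k}\frac{\|z_j\|_2}{h_j},\qquad\sum_kc_k^2\lesssim\|v\|_2^2.\tag{6}$$

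The last inequality follows from Young's convolution inequality and Lemma 2.2. In particular, the terms of (5) containing $e_0$ and $e_{J+1}$ have norm $\lesssim L\|v\|_2$.

*Step 3: regularity of $e_k$.* We claim that for every integer $u\ge1$,

$$\|(I-S^u)e_{j,k}\|_2\lesssim\rho_kL\sqrt{uh_j}\,\|v\|_2.\tag{7}$$

If $u\ge4^{j-1}=h_j/16$, this follows from $\|z_j\|_2\le2h_j\|v\|_2$. Now let $u<4^{j-1}$.

When $t$ and $t-u$ lie in the same $(j-1)$-block, the two client sets agree, so

$$\|e_{j,k}(t)-e_{j,k}(t-u)\|\le\rho_kL\big(\|w_t-w_{t-u}\|+\|y_{j,t}-y_{j,t-u}\|\big).$$

The sequence of increments of $y_j$ has norm at most $3\|v\|_2$. These indices therefore contribute at most $4u\rho_kL\|v\|_2$ to the norm.

The remaining indices form a set $E$ consisting of $u$ residue classes modulo $4^{j-1}$. By Cauchy–Schwarz,

$$\|z_{j,t}\|^2\le2h_j\sum_{s=t-2h_j}^{t-1}\|v_s\|^2.$$

Each $s$ occurs in this sum for exactly $32u$ indices $t\in E$. Hence $\sum_{t\in E}\|z_{j,t}\|^2\le64uh_j\|v\|_2^2$, and the same holds for $E-u$. Bounding $e_{j,k}(t)$ and $e_{j,k}(t-u)$ separately on $E$ proves (7).

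Summing (7) over $j\le k$ gives

$$\|(I-S^u)e_k\|_2\lesssim\beta_kL\sqrt{u/h_k}\,\|v\|_2.\tag{8}$$

*Step 4: almost orthogonality.* Fix $1\le k\le J$. Using the Fourier transform in $t$, with frequency $\omega\in[-\pi,\pi]$, split $(I-S^{h_k})e_k$ into three parts:

$$\text{low: }h_k|\omega|<\Lambda^{-1},\qquad\text{middle: }\Lambda^{-1}\le h_k|\omega|\le\Lambda^2,\qquad\text{high: }h_k|\omega|>\Lambda^2.$$

On the low range, $|1-e^{-\mathrm ih_k\omega}|\le1/\Lambda$. By Parseval and (6), the low part has norm $\lesssim\beta_kL\|v\|_2/\Lambda$.

The high range is empty unless $\omega_0:=\Lambda^2/h_k<\pi$. In that case let $p=\lceil2\pi/\omega_0\rceil\le3\pi/\omega_0$. For $\omega_0<|\omega|\le\pi$,

$$\frac1p\sum_{u=1}^p|1-e^{-\mathrm iu\omega}|^2\ge2-\frac2{p|\sin(\omega/2)|}\ge2-\frac{2\pi}{p|\omega|}\ge1.$$

By Parseval and (8), the high part has norm at most

$$2\max_{1\le u\le p}\|(I-S^u)e_k\|_2\lesssim\beta_kL\|v\|_2/\Lambda.$$

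By (4), $\sum_{k\ge1}\beta_k\le16\Lambda$. So all low and high parts together have norm $\lesssim L\|v\|_2$.

Each frequency lies in the middle range of at most $1+\log_4\Lambda^3\le3\log_2\Lambda$ levels. Apply Cauchy–Schwarz at each frequency, then (6) and (4). The sum of the middle parts has squared norm at most

$$12\log_2\Lambda\sum_{k=1}^J\|e_k\|_2^2\lesssim(\log_2\Lambda)\big(\max_j\alpha_j^2\big)L^2\|v\|_2^2\le L^2\|v\|_2^2.$$

*Step 5: rounding.* The sequences $(w_t-w_{[t]_k})_t$ and $(y_{j,t}-y_{j,[t]_j})_t$ have norms at most $2^k\|v\|_2$ and $3\cdot2^j\|v\|_2$. A client in $A_{j,k}(t)$ has its forecast added in round $t$. If $k\le J$, that forecast is subtracted and a level-$k$ gradient is added in round $t+h_k$. Thus

$$\|r\|_2\le L\|v\|_2\sum_k\rho_k\sum_{j\le k}(6\cdot2^j+2^k)\lesssim L\|v\|_2\sum_k(k+1)2^{-k}\lesssim L\|v\|_2.$$

*Step 6: absent clients.* If $\mu_J=0$, then $m=0$. Otherwise $1/N\le\mu_J\le4^{-J}$. By the definition of $J$, this forces $4^J=T/4$, and so $T\le4N$. The absent fraction is then at most $2\mu_J\le 8/T$. Since $\|w_t-w_0\|\le\sqrt T\|v\|_2$,

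$$\sum_{t=T}^{2T-1}\|m_t\|^2\le T\cdot\frac{64}{T^2}\big(G_0+L\sqrt T\|v\|_2\big)^2\le128\Big(\frac{G_0^2}T+L^2\|v\|_2^2\Big).$$

We have now bounded every term of (5).

*Step 7: noise.* Ordered by evaluation time, the sample noises are martingale differences, so distinct samples are uncorrelated. The noise $\xi_t$ consists of one sum over at most $N$ clients and, for each $k$, two sums over at most $\rho_kN$ clients. Each sum uses a deterministic set of distinct samples. Minkowski's inequality gives

$$(\mathbb E\|\xi_t\|^2)^{1/2}\le\frac\sigma{\sqrt{NB}}\Big(1+2\sum_k\sqrt{\rho_k}\Big)\lesssim\frac\sigma{\sqrt{NB}}.\qquad\square$$

**Proof of Theorem 2.4.** Since $v_t=-\eta\hat g_t$, smoothness gives

$$f(w_{t+1})\le f(w_t)-\frac\eta2\|\nabla f(w_t)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|v_t\|^2+\frac\eta2\|b_t+\xi_t\|^2.$$

Sum over $T\le t<2T$ and apply Lemma 2.3:

$$\frac\eta2\sum_t\|\nabla f(w_t)\|^2\le\Delta-\Big(\frac1{2\eta}-\frac L2-C\eta L^2\Big)\|v\|_2^2+\frac{C\eta G_0^2}T+\eta\sum_t\|\xi_t\|^2.$$

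The bracket is nonnegative for $\eta\le c/L$. Take expectations and divide by $\eta T/2$. The final assertion of the theorem follows from Step 6. □

### A.2 Lower bound for every network

We prove Theorem 2.5. Auxiliary symbols are local to this subsection. We may assume that $w_0=0$ and that every client queries at each time $0,\dots,a_T-1$. Four parameters $q,R,\theta,d$ are chosen below, and each depends only on those listed before it and on the data of the theorem.

*Step 1: from the clock to a chain.* By minimality in (2), for each $t\ge1$ there is an $s<t$ such that the segment $(s,t)$ is of one of two types:

- **short:** $s=t-1$ and $a_t=a_s+8B$;
- **blocked:** $\mu(a_s,a_t-1)>1/(\lambda(t-s))$.

Working backwards from $T$, partition $[0,T]$ into such segments. Going through the segments in time order, we create *links* $k=1,\dots,M$. Each link has a scale $\ell_k$ and a set $O_k$ of owners. Fix two disjoint groups of $\lfloor N/2\rfloor$ clients.

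- A short segment receives eight *timer* links of scale $1$, owned by all clients.
- A blocked segment receives links of scales $1,2,\dots,2^\nu,\dots,2,1$, where $\nu\ge2$ is the least integer with $2^\nu\ge\lambda(t-s)$. The middle link is owned by the clients not reachable in $[a_s,a_t-1]$. The other links are owned alternately by the two groups.
- After all segments we add a last link $M$ of scale $1$, owned by all clients.

Adjacent scales differ by a factor of at most two. Since $2^\nu\le4\lambda(t-s)$, we have

$$N/|O_k|\le3\ell_k,\qquad\sum_k\ell_k\le13\lambda T.\tag{9}$$

*Step 2: the functions.* Fix smooth nonnegative functions on $[0,\infty)$ as follows:

- $\Psi$ is nonincreasing, equals $1$ on $[0,\frac14]$ and vanishes on $[\frac12,\infty)$.
- $\Phi$ is nonincreasing, is constant on $[0,\frac18]$, has $\Phi'\le-1$ on $[\frac14,3]$ and vanishes on $[4,\infty)$.
- $\Theta$ is nondecreasing, vanishes on $[0,2]$ and has $\Theta'=1$ on $[3,\infty)$.

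For $z=(z_1,\dots,z_M)\in(\mathbb R^q)^M$, put $\mathbf e=q^{-1/2}(1,\dots,1)$, $r_k=\|z_k/\ell_k-\mathbf e\|$ and $r_0=0$. Define

$$\phi_k(z)=\ell_k\big[\Theta(r_k)-\Psi(r_{k-1})\Phi(r_k)\big],\qquad F_i=\sum_{k:\,i\in O_k}\frac N{|O_k|}\phi_k.$$

The average of the $F_i$ is $\sum_k\phi_k$. The three scalar functions are constant near $0$, so $\|\nabla\phi_k\|\le C$ and $\|\nabla^2\phi_k\|\le C/\ell_k$, uniformly in $q$. Each block $z_k$ enters at most two terms. By (9), $\|\nabla^2F_i\|\le C$.

Let $U\in\mathbb R^{d\times Mq}$ have uniformly random orthonormal columns. Let $\chi(x)\in[0,1]$ be a fixed smooth function of $\|x\|/R$ that equals $1$ for $\|x\|\le R$ and $0$ for $\|x\|\ge2R$. Set

$$\tilde f_i(x)=\chi(x)F_i(U^\top x)+\frac\kappa2\|x\|^2,\qquad\kappa=\frac1{2\max_k\ell_k},\qquad \tilde f=\frac1N\sum_i\tilde f_i.$$

Each $F_i$ is Lipschitz. As $R\to\infty$, the first summand therefore has bounded gradient and Hessian $\chi U\nabla^2F_iU^\top+O(1/R)$, uniformly in $d$ and $U$. Choose $R$ so large that each $\tilde f_i$ is $C_1$-smooth for a universal $C_1$, and $\|\nabla\tilde f(x)\|\ge\frac12$ whenever $\|x\|\ge R$.

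We have $\tilde f(0)\le0$ and $\tilde f\ge-\Phi(0)\sum_k\ell_k$, so the initial gap is at most $C\lambda T$. At the origin only $\phi_1$ has a nonzero gradient, and $\ell_1=1$. Hence $\|\nabla\tilde f_i(0)\|\le C$.

We claim that

$$\|x\|<R\ \text{ and }\ r_M(U^\top x)>\tfrac14\quad\Longrightarrow\quad\|\nabla\tilde f(x)\|\ge\tfrac12.\tag{10}$$

Let $z=U^\top x$, and let $k$ be the first index with $r_k>\frac14$. Then $\Psi(r_{k-1})=1$. Differentiate $\tilde f$ along the unit vector $\mathbf n=(z_k/\ell_k-\mathbf e)/r_k$ in block $k$. There are three contributions:

- $\phi_k$ contributes $\Theta'(r_k)-\Phi'(r_k)\ge1$.
- $\phi_{k+1}$, if it exists, contributes a nonnegative amount, because $\Psi'\le0\le\Phi$.
- The quadratic contributes $\kappa\ell_k(r_k+\langle\mathbf e,\mathbf n\rangle)\ge-\frac12$.

This proves (10).

*Step 3: the oracle.* For $\|x\|\ge2R$ the oracle returns the exact gradient $\kappa x$. In the terminology below, such a query touches and reveals nothing.

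Otherwise, let $\bar z$ be $U^\top x$ with all coordinates of modulus at most $\theta$ set to zero, where $0<\theta\le1/(2\sqrt q)$. The query **touches** link $k$ if $\bar z_k\ne0$ or $r_{k-1}(\bar z)<\frac12$. Let $k^*$ be the last touched link.

Every query comes with fresh independent coins $\zeta_1,\dots,\zeta_q\sim{\rm Bernoulli}(p)$ and $\zeta_0\sim{\rm Bernoulli}(p_0)$, where

$$p=\frac1{\max\{1,4N(B-1)\}},\qquad p_0=\frac1{10Na_T}.$$

Let $\Gamma=\nabla F_i(\bar z)$, except that when $k^*$ is a timer, coordinate $s$ of block $k^*$ is multiplied by $\zeta_s/p$. The query **reveals** the columns of $U$ on which $\Gamma$ is nonzero. The answer is

$$\chi(x)U\Gamma+F_i(\bar z)\nabla\chi(x)+\kappa x+\frac{\zeta_0}{p_0}\delta_i(x),$$

where $\delta_i(x)$ is $\nabla\tilde f_i(x)$ minus the mean of the first three terms. The oracle is unbiased, and $\|\delta_i(x)\|=O(\theta)$ uniformly in $x,d,U$.

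If link $k^*+1$ exists, it is untouched, so $\Psi'(r_{k^*}(\bar z))=0$. The masked block therefore comes from $\phi_{k^*}$ alone, and its norm before masking is at most $C$. The variance is thus at most

$$C(1/p-1)+O(\theta^2)/p_0\le CN(B-1)+O(\theta^2)/p_0.\tag{11}$$

Choose $q$ so large that, with probability at least $0.9$, the following holds.

> (∗) In every window of $B-1$ consecutive steps, at most $q/2$ indices $s\ge1$ have $\zeta_s=1$ in some query.

This is possible by the law of large numbers. The indices are independent, each succeeds in a given window with probability at most $N(B-1)p\le\frac14$, and there are finitely many windows.

*Step 4: unrevealed columns cannot be guessed.* Say that a query *precedes* another if its answer can reach the second query's client, by waiting and transmissions, by the time that query is chosen. This is a partial order fixed by the network. Treat the output as an extra point preceded by all queries.

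Consider an *ideal run* in which $\zeta_0$ is replaced by $0$, and $\bar z$ is also set to zero on all columns not revealed by preceding queries. Condition on the coins and on the algorithm's randomness.

Fix a query or the output, with point $x$, and simulate its predecessors in time order. This reads only the columns they reveal, and the columns already read determine which are read next. Conditional on the columns read, $x$ is determined, and each unread column $u$ is uniform on the unit sphere of their orthogonal complement. By Markov's inequality,

$$\Pr\big(\|x\|<2R,\ |\langle u,x\rangle|>\theta\big)\le\frac{4R^2}{\theta^2(d-Mq)}.$$

For large $d$, a union bound shows that none of these events occurs, with probability at least $0.9$. With probability at least $0.9$, all coins $\zeta_0$ vanish. When both hold, the real and ideal runs coincide, by induction on time.

*Step 5: the chain is not crossed in time.* We work in the ideal run and assume (∗). If $\bar z_k=0$, then $r_k=1$, and $\Theta'(1)=\Psi'(1)=0$. This gives:

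> (a) A query that reveals a column of link $k$ touches link $k$. If it also has $\bar z_k=0$, then its client owns link $k$.

Take a query touching link $k\ge2$. Among it and its predecessors, take an earliest query $Q$ that touches $k$. By (a), $Q$ has $\bar z_k=0$. Hence $r_{k-1}<\frac12$, and so $\bar z_{k-1}\ne0$. An earliest predecessor of $Q$ that reveals a column of link $k-1$ has $\bar z_{k-1}=0$. Applying (a) again gives:

> (b) A query touching link $k\ge2$ is preceded by a query that touches link $k-1$ and is made by an owner of link $k-1$.

Let $\tau_k$ be the first time a query touches link $k$, with $\tau_k=\infty$ if none does. By (b), $\tau_{k+1}\ge\tau_k+1$. For a segment $(s,t)$ with links $k_1,\dots,k_2$, we show that

$$\tau_{k_1}\ge a_s\quad\Longrightarrow\quad\tau_{k_2+1}\ge a_t.\tag{12}$$

We may assume that $\tau_{k_2+1}$ is finite.

*Short segment.* Let $k$ be one of its timers. A first query touching link $k+1$ has $r_k<\frac12$. Each zero coordinate adds $1/q$ to $r_k^2$, so more than $q/2$ columns of link $k$ were revealed at times in $[\tau_k,\tau_{k+1})$. The queries that revealed them had $k^*=k$, so each such column needed a successful coin. By (∗), $\tau_{k+1}-\tau_k\ge B$. The eight timers together give (12).

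*Blocked segment.* By (b), a query touching link $k_2+1$ ends a causal path through queries made by owners of $k_1,\dots,k_2$, in that order. The path starts at time $\tau_{k_1}\ge a_s$ or later. The first two links have disjoint owners, and so do the last two. The path therefore visits the server both before and after the query for the middle link.

Consequently the path enters an owner of the middle link by a downlink that departs at time $a_s$ or later, and afterwards leaves that client by an uplink. This client is not reachable in $[a_s,a_t-1]$, so the uplink arrives at time $a_t$ or later. This gives (12).

Applying (12) to all segments yields $\tau_M\ge a_T$, so no column of link $M$ is revealed. With probability at least $0.7$, both (∗) and the two events of Step 4 hold. The output then either has norm at least $R$, or has $r_M\ge1-\theta\sqrt q\ge\frac12$. By the choice of $R$ and by (10), its gradient norm is at least $\frac12$ in both cases. Averaging over $U$, some fixed $U$ gives an expected squared gradient norm of at least $1/6$.

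*Step 6: scaling.* Set

$$f_i(w)=\frac{C_1\gamma^2}L\tilde f_i\Big(\frac{Lw}{C_1\gamma}\Big),\qquad\gamma^2=c\min\Big\{\frac{L\Delta}{\lambda T},\frac{\sigma^2}{N(B-1)}\Big\},$$

and multiply the oracle's answers by $\gamma$. Each $f_i$ is $L$-smooth. For small $c$, the gap is at most $\Delta$ and $G_0^2\le L\Delta$. By (11), the variance is at most $\sigma^2/2+\gamma^2O(\theta^2)/p_0$, which is at most $\sigma^2$ for small $\theta$. The expected squared gradient norm of the output is at least $\gamma^2/6$. □

### A.3 Steady latencies

**Proof of Corollary 2.5.2.** Put $y=\sqrt{n\sigma^2/(NL\Delta)}$, so that the statistical term equals $L\Delta y/n$.

*Upper bound.* Take $B=1+\lfloor y\rfloor$, $H=8B+\lceil D_{\rm eff}\rceil$ and $a_t=tH$. If $n<8H$, return $w_0$, for which $\|\nabla f(w_0)\|^2\le2L\Delta\le16L\Delta H/n$. Otherwise let $T\ge4$ be the largest power of $4$ with $2TH\le n$, so that $T>n/(8H)$.

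We have $\mu_j\le\frac1N|\{i:D_i>4^jH\}|\le D_*/(4^jH)$. With $\Lambda=2\bar D/D_*$, this gives

$$\alpha_j\le\frac{D_*}H\le(\log_2\Lambda)^{-1/2},\qquad\sum_j\alpha_j\le\frac1N\sum_i\sum_{j:\,4^jH<D_i}4^j\le\frac{4\bar D}{3H}\le\Lambda.$$

So the times are balanced. Moreover $\mu_J=0$, because either $4^J\ge2N$ or $4^JH=TH/4>n/32\ge D_{\max}$. Theorem 2.4 with $\eta=c/L$ bounds the error by a constant times

$$\frac{L\Delta H}n+\frac{\sigma^2}{NB}\lesssim\frac{L\Delta(y+D_{\rm eff})}n.$$

*Lower bound.* We apply Theorem 2.5 twice with $\lambda=1$.

First take $B=1+\lfloor y\rfloor$ and $T=\lceil n/B\rceil$. Then $a_T\ge n$ and $B-1\le y\le B$, so the error is $\gtrsim\min\{L\Delta,L\Delta y/n\}$.

Next take $B=1$. Let $m$ attain the maximum defining $D_*$, and put $h=\lfloor N/m\rfloor+1\le2N/m$. By (2), $\mu(a_t,a_{t+h})\le1/h<m/N$. One of the $m$ slowest clients is therefore reachable in $[a_t,a_{t+h}]$, which forces $a_{t+h}-a_t\ge D_m/2$. For

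$$T=h\lceil2n/D_m\rceil\le6n/D_*$$

we get $a_T\ge n$, so the error is $\gtrsim L\Delta D_*/n$. The larger of the two bounds gives the claim. □
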